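# Learning without Exploration: SGD Is Universal within a Single Activation Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectifier networks are thought to owe their advantage over linear methods to *exploration*: training changes which neurons fire on which inputs. This paper shows that, given a suitable initialization, learning does not need it. Plain SGD on a fully connected rectifier net of polynomial size can emulate every efficient learner whose hypotheses are branching programs, or more generally gated linear models, while *no neuron ever changes state on any input*. This characterizes exploration-free learning exactly. Every other efficient learner can be emulated with a single change of configuration. The computation is done by backprop itself and uses no nonlinearity. As a consequence, every efficiently computable rule for selecting a linear interpolant of Boolean data is, to any accuracy, the implicit bias of SGD on a fully connected *deep linear network*.

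## 1. Introduction

The weights of a rectifier net determine an *activation configuration*, the table recording which neurons are active on which inputs. Once the configuration is fixed, the net is a multilinear polynomial in its weights. Balduzzi et al. (2017) proposed splitting training into an easy problem, optimizing within a configuration, and a hard problem, finding a good configuration. They hypothesized that adaptive optimizers succeed by exploring more configurations, and closed by asking how far exploration is necessary for good performance.

The paper's main result, Theorem 1, answers the question when the initialization may depend on the learning problem, though not on the target or the data. ***SGD can run an arbitrary efficient learning algorithm inside one configuration.*** For example, a rectifier net can learn parities by Gaussian elimination without a single activation switch. The only restriction is on how the final hypothesis is represented, and one change of configuration removes it.

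The mechanism is multiplication. The gradient of a weight is the product of a forward signal and a backward signal, and both are products of other weights. Section 3 builds clocks, memory and logic from these products. Since rectifiers play no part, the construction also applies to deep linear networks, the standard tractable model of deep learning. Theorem 2 shows that their implicit bias is as general as efficient computation.

The initializations are engineered and the polynomials are large. The results say what SGD can do without exploring. They do not describe what it does from a Gaussian initialization.

### 1.1. Comparison with related work

The closest results are the universality theorems of Abbe & Sandon (2020) and Abbe et al. (2021), who emulate efficient learners by SGD on specially wired networks. We borrow their strategy of keeping an algorithm's memory in weights that are written by gradient steps. In their networks the algorithm is evaluated by nonlinear units, which move between flat pieces of the activation function as the memory changes. That is the resource we remove. Finn & Levine (2018) and Welper (2020) also obtain universality from nonlinear models. Chatziafratis et al. (2019) encode computations in online gradient descent on nonsmooth losses by designing the data, whereas our data are arbitrary.

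Analyses of wide networks show that few activations change and deduce kernel behavior (Du et al., 2019) or a low-order correction to it (Bai & Lee, 2020). Fixed gates are studied by Fiat et al. (2019), Lakshminarayanan & Singh (2020) and Saxe et al. (2022). Recent separations between trained networks and fixed features (Barzilai, 2026; Chen et al., 2026) do not require the activations to stay fixed. Theorem 1 shows that even *zero* activation changes do not imply kernel behavior.

Deep linear networks have solvable dynamics from special initializations (Saxe et al., 2014), although their implicit bias need not be a norm (Razin & Cohen, 2020). Li et al. (2022) realize mirror descent by gradient flow on general smooth reparametrizations. Theorem 2 realizes every efficient estimator with an ordinary product of dense layers.

## 2. The Power of a Single Configuration

### 2.1. What counts as exploration?

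Inputs are $x\in\{0,1\}^d$ and labels are $y\in\{0,1\}$. A fully connected rectifier net $f_{\mathbf W}$ alternates dense affine layers with the rectifier $\max(0,\cdot)$, and ends in an affine layer with scalar output. Deleting the rectifiers gives a **deep linear network**. All weights and biases are trained on the squared loss, with minibatch size 1 and one constant learning rate:

$$\mathbf W^{t+1}=\mathbf W^t+\eta\,\big(y^t-f_{\mathbf W^t}(x^t)\big)\nabla f_{\mathbf W^t}(x^t)+\zeta^t,\qquad \mathbf W^1=\mathbf W^{\rm init}+\zeta^0. \tag{1}$$

The perturbations $\zeta^t$ model rounding or noise. They are arbitrary subject to $\|\zeta^t\|_\infty\le\eta$.

The **activation configuration** $\mathcal A(\mathbf W)$ is the binary matrix recording the state of every neuron on *all* $2^d$ inputs. A run is **exploration-free** if all its iterates have the same configuration. The Hamming distances and switch counts measured by Balduzzi et al. (2017) are then zero on every dataset.

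### 2.2. Gated Linear Models

**Definition 1.** *A **gated linear model** $H_\theta(x)$, with parameters $\theta\in\{0,1\}^k$, consists of a Boolean circuit computing gates $\phi_1(x),\phi_2(x),\dots$ and a directed acyclic graph with sources $1,x_1,\dots,x_d$ and a designated sink. Each edge is labeled by a rational constant, a gate or a parameter bit. The value $H_\theta(x)$ is the sum, over paths from a source to the sink, of the source times the product of the labels.*

*A **learner** is a Boolean circuit mapping $n$ examples to $\theta$. Its **size** $S\ge n+d$ is the description length of the circuit and the model. Its **gain** $\kappa\ge1$ bounds the sum of the absolute values of the path products between any two nodes, for all $x$ and all possible outputs $\theta$.*

A randomized learner is handled by drawing its seed at initialization.

Every deterministic branching program in the variables $(x,\theta)$ is a gated linear model of gain 1. Its edges are labeled by literals, and the learner outputs the negations of the $\theta_j$ as additional bits. The definition therefore covers all hypotheses that can be evaluated in logarithmic space, including parities, halfspaces, decision trees, formulas and automata. Affine functions with coefficients written in binary need no gates.

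### 2.3. Universality without Exploration

**Theorem 1** (exploration-free emulation)**.** *There is an absolute constant $C$ with the following property. Take a learner of size $S$ and gain $\kappa$, a horizon $N$, an accuracy $\varepsilon\in(0,1)$, and any learning rate*

$$0<\eta\le\big(\varepsilon/(2S\kappa N)\big)^C .$$

*Then there are $T\le CS$, a fully connected rectifier net of width and depth polynomial in $S$, and an initialization such that, for every sequence of examples and perturbations,*

$$|f_{\mathbf W^t}(x)-H_\theta(x)|\le\varepsilon\qquad\text{for all }x\text{ and all }T<t\le N, \tag{2}$$

*where $\theta$ is the learner's output on the first $n$ examples. The initialization is computable in time polynomial in $S$ and $\log(1/\eta)$. Up to round $N$, all weights have magnitude at most $1/\eta$ and no preactivation is zero.*

- ***No exploration:*** $\mathcal A(\mathbf W^1)=\dots=\mathcal A(\mathbf W^N)$.
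- ***No nonlinearity:*** *If $H$ has no gates, then every neuron is always active. Hence (2) also holds for the deep linear network with the same initialization.*
- ***One switch:*** *If $H_\theta(x)$ is instead an arbitrary Boolean circuit in $(x,\theta)$, then (2) holds with $\kappa=1$. The configuration changes at most once, between rounds $T$ and $T+1$.*

For linear networks we can follow training to its limit. Identify an affine function with its coefficient vector. Call a dataset of $n$ examples **$\nu$-regular** if some affine function interpolates it and the nonzero singular values of the matrix with rows $(1,x^i)$ are at least $\nu$.

**Theorem 2** (the implicit bias of deep linear networks is arbitrary)**.** *Take a learner whose model has no gates, $\varepsilon,\nu\in(0,1)$, and $0<\eta\le(\varepsilon\nu/(2S\kappa))^C$. There is a fully connected deep linear network of size polynomial in $S$, with one initialization, such that the following holds on every $\nu$-regular dataset. Unperturbed SGD, cycling through the data, converges to a global minimum. The limiting function is within $\varepsilon$ of the interpolant nearest to $H_\theta$, in the Euclidean norm on coefficients.*

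In particular, if the learner interpolates, SGD converges to within $\varepsilon$ of the learner's output. See sections A1–A5 for the proofs.

**Implications of the theorems.** Optimization within a configuration is not an easy subproblem: it contains all of efficient computation. Nor does progress require new configurations. Any classifier produced in polynomial time by RMSProp or Adam, however widely they explore, is also produced by SGD on a larger net that visits at most two configurations.

Theorem 2 limits what can be proved about implicit bias. Minimum $\ell_1$-norm interpolation, greedy sparse recovery, and rules that minimize no regularizer at all are each realized by a dense linear network. A description of implicit bias that holds for all initializations must include them all.

### 2.4. What Exploration Is For

Theorem 1 has a converse. Call exploration-free SGD **efficient** if the net and the number of rounds are polynomial, the weights are rounded to polynomially many bits, and the run is exploration-free on every sample.

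**Corollary 1** (characterization)**.** *Efficient exploration-free SGD is a polynomial-size learner with a gated linear model. Conversely, it emulates every such learner to accuracy $2^{-d}$.*

Thus exploration matters only for representing the hypothesis. Whether it is ever needed at polynomial size is a question of circuit complexity.

**Corollary 2** (a barrier)**.** *If some polynomial-size learner with Boolean circuit hypotheses cannot be emulated by efficient exploration-free SGD, then $\mathsf P\not\subseteq\mathsf L/\mathrm{poly}$.*

Exploration does provably save depth. The next statement is a standard dimension argument (cf. Kamath et al., 2020).

**Observation 1** (depth is necessary)**.** *Train a net with $L$ hidden layers of width at most $m$ by any exploration-free method, from an initialization independent of the target. For a uniformly random parity and uniform inputs, the expected squared error is at least $\frac14\big(1-(d+1)(m+1)^L2^{-d}\big)$.*

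One hidden layer of width $O(d)$ represents every parity if its configuration may be chosen. Without exploration, learning parities at polynomial width needs depth $\Omega(d/\log d)$, and polynomial depth suffices.

## 3. Computing with Backprop in Linear Networks

This section describes an idealized machine. It is an acyclic weighted graph with sources $1,x_1,\dots,x_d$. The *signal* at a node is the weighted sum of the incoming signals, and the signal at the sink is $F$. The *transfer* between two nodes is the sum of the path products between them. The *backward signal* at a node is its transfer to the sink.

Some edges are **live**. A live weight $w$ has its own rate $\lambda$ and is updated by $w\leftarrow w+\lambda r\,\partial F/\partial w$, where $r=y-F$. The other weights are fixed. The appendix turns this machine into a dense net with a single learning rate.

### 3.1. Cells

A **cell** has its own entry and exit nodes, joined by two routes. One is an edge of weight 1. The other is a path of live edges $w_1,\dots,w_k$ followed by an edge of weight $-1$. The cell's transfer is

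$$c=1-w_1\cdots w_k .$$

We use the same letter for a cell and its transfer. Initially all $w_j=1$. Such a cell is **intact** and blocks signals.

Let $h$ be the signal at the entry and $\delta$ the backward signal at the exit. One update of an intact cell gives $w_j=1-\lambda_jI$, where $I=rh\delta$ is the **current**. A cell with three zero weights is **blown**. It has transfer 1 and zero gradient, and errors in its weights affect its transfer only to third order.

Each cell has a **time** $t\in\{1,\dots,T\}$. Put

$$R_t=2B(3d+1)(T+1-t).$$

The large integer $B$ and a small number $\gamma>0$ are fixed below. The residual in round $t\le T$ will be $R_t+y^t$. There are two kinds of cell.

- A **fuse** with base $I_0$ has twelve live edges: three of rate $1/I$ for each $I\in I_0\cdot\{2R_t+2,\ 2R_t,\ R_t+1,\ R_t\}$, in this order. Any of these four currents blows it. Its weights then lie in $[-2,1)$, and those preceding the three zeros are at least $1/(2R_t+2)$.
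- A **sensor** has three live edges of rate $1/(\gamma(R_t+1))$. The current $\gamma(R_t+1)$ blows it. The current $\gamma R_t$ leaves it **half-blown**, with weights $1/(R_t+1)$.

### 3.2. Clocks

There is one clock for each of the $2d+1$ affine functions $X\in\{1,\ 1+x_i,\ 2-x_i\}$. These take values in $\{1,2\}$ and sum to $3d+1$. The clock with $X=1$ is the *main* clock.

A clock has nodes $a_0,\dots,a_T$ and $b_T,\dots,b_0$. Node $a_0$ receives $X$, and $b_0$ feeds the sink. For $s=1,\dots,T$ it has

- a fuse $p_s$ from $a_{s-1}$ to $a_s$ and a fuse $q_s$ from $b_s$ to $b_{s-1}$, both of time $s$ and base $B$;
- edges $a_s\to b_{s-1}$ and $a_{s-1}\to b_s$ of weight $B$.

Unspecified weights are 1. The sink also receives the constant $-R_1$. Blowing $p_s$ and $q_s$ admits both the forward and the backward signal to stage $s+1$.

For $s=1,\dots,T+1$, define **supply** nodes. Node $u_{0,s}$ receives $a_{s-1}-a_s$ from the main clock. Node $u_{i,s}$ receives $a_{s-1}-a_s$ from clock $1+x_i$, minus $u_{0,s}$. A **drain** $D_s$ feeds $b_{s-1}$ with weight 1 and $b_s$ with weight $-1$ in the main clock. Terms involving $a_{T+1}$ or $b_{T+1}$ are omitted.

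### 3.3. Memory and Readout

Write the learner as a list of wires $g$, with values $v_g\in\{0,1\}$ and times $\tau(g)$. The data wires $x^t_i$ and the label wire $y^t$ have time $t\le n$. Each label wire is read only by one NOT wire. All other wires are NANDs. The NOT and NAND wires have distinct times $n+1,\dots,T$, in topological order.

Each wire has a node $z_g$. A **copy** of $g$ is a cell of time $\tau(g)$. It is a sensor if $g$ is a label, and otherwise a fuse of base $\gamma$. A **write edge** of weight $\gamma$ joins $z_g$ to the copy's entry, and the copy's exit feeds $D_{\tau(g)}$. A **triple** is three copies in series. Every use of a wire gets new copies.

For a wire of time $s$, the node $z_g$ receives:

- *data:* $u_{i,s}$;
- *label:* $u_{0,s}$;
- *NAND:* $u_{0,s}$ minus the output of a **chain** fed by $u_{0,s}$, consisting of a triple of each input in series;
- *NOT of $y^t$:* the same, with a single sensor as the chain and both edges into $z_g$ multiplied by $(R_t+1)^3$.

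The **readout** is the graph of $H$, fed by the supplies $u_{i,T+1}$. Split each of its nodes into a positive and a negative part. Replace constants by their absolute values, and let edges that had negative constants exchange the parts. Replace each edge labeled $\theta_j$ by a triple of that wire. The difference of the two parts of the sink feeds $D_{T+1}$. All other readout weights are nonnegative.

In the one-switch case, the readout is an edge from $u_{0,T+1}$ to $D_{T+1}$ labeled by the gate $H_{\theta'}(x)$. Here $\theta'_j$ is the output of a *side triple* of $\theta_j$, fed by $u_{0,T+1}$ and counted as part of the readout. Thus $\theta'$ is $0$ up to round $T$ and $\theta$ afterwards. Gates are treated as constants when differentiating.

Write edges lead to later chains or to the readout, so the graph is acyclic. Let $M$ be the number of copies and set $B=1+\lceil(M+1)(d+1)\kappa\rceil$. Section A2 fixes $\gamma$.

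**Observation 2** (the ideal run)**.** *At the start of round $t$, cells of time at least $t$ are intact and earlier clock cells are blown. Earlier copies of $g$ are blown if $v_g=1$. Otherwise they are intact (fuses) or half-blown (sensors).*

*For every input $x$, all entry signals are nonnegative, and those of blown $q$-cells are at least 1. Furthermore:*

1. *If $t\le T$, then $F=-R_t$. Cells of time greater than $t$ have $h=\delta=0$. The pair $(h,\delta)$ is $(X,B)$ at $p_t$, $(BX,1)$ at $q_t$, and $(\gamma z_g,1)$ at a copy of time $t$. Here $z_g$ is $x_i$ for a data wire, $1$ for a label wire, and $v_g$ otherwise. Earlier copies have $\delta=0$, and have $h=0$ unless they lie in the chain of the wire of time $t$.*
2. *If $t>T$, then $F=H_\theta(x)$, copies outside the readout have $h=0$, and no weight moves.*

Two obstacles remain. A dense net trains all of its weights, so errors must not compound over the run. Moreover, the machine relies on signals that vanish, whereas an active rectifier has a strictly positive output. The appendix lifts every such signal off zero by a hierarchy of small offsets, chosen so that the errors they cause never push a neuron across its kink.

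## 4. Discussion

Activation configurations constrain what a rectifier net can represent, but not what its training can compute. One configuration supports every efficient learner with gated linear hypotheses, and two support every efficient learner. Short of a new circuit lower bound, a proof that exploration is necessary must use further restrictions, such as small depth or random initialization.

The results leave several questions open:

1. The construction uses steps that are large for the live weights. Is gradient *flow* on deep linear networks also universal?
2. Does Theorem 2 hold at constant depth?
3. Under a standard assumption, is some efficiently learnable class unlearnable with gated linear hypotheses?
4. How much exploration is needed from a Gaussian initialization?

# APPENDIX

## A1. Proof of Observation 2

*Proof.* Suppose the cells are as described at the start of round $t\le T$.

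*Forward signals.* We have $a_s=X$ for $s<t$ and $a_s=0$ otherwise. So $u_{0,t}=1$, $u_{i,t}=x_i$, and all other supplies vanish. The signal crosses the chain of time $t$, if there is one, gives $z_g$ the stated value, and stops at the intact copies of $g$. Hence $D_s=0$ for $s\ge t$. For $1\le s\le T$,

$$b_s=B(a_{s-1}+a_{s+1})+q_{s+1}b_{s+1}+D_{s+1}-D_s,$$

with drain terms in the main clock only. Thus $b_s=0$ for $s>t$, and $b_t=BX$. For $s<t$ the drain terms telescope, so

$$b_s\ge B-|D_t|-|D_s|\ge1. \tag{3}$$

The last step holds because each copy has exit signal in $[0,(d+1)\kappa]$.

*Backward signals.* The backward signal at $b_s$ is 1 for $s<t$ and 0 otherwise. It is therefore 1 at $D_t$ and 0 at the other drains. It stops at the intact copies of time $t$, so it never reaches a supply. Consequently it is $B$ at $a_t$ and 0 at $a_s$ for $s>t$.

*Update.* Each clock contributes $2BX(t-1)$ to $F$, and the drains contribute $D_t=0$. So $F=-R_t$ and $r=R_t+y^t$. The clock fuses of time $t$ receive current $BXr$ and blow. The copies of time $t$ receive $\gamma z_gr$ and record $v_g$. Every other cell is blown or has zero current. This completes the induction up to round $T+1$.

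For $t>T$, only the supplies of index $T+1$ are nonzero. So $D_{T+1}=H_\theta(x)$ and $F=H_\theta(x)$. Inequality (3) holds with $T+1$ for $t$, since $|H_\theta|\le(d+1)\kappa$. An unblown cell with $h\ne0$ is the first cell of an intact triple, and has $\delta=0$. So nothing moves. □

## A2. Transfers, scales and offsets

From now on, **$O(\cdot)$ hides a factor polynomial in $S,\kappa,N$ and independent of $\eta$.**

**Transfers.** In an ideal state, regard each cell as an edge with weight in $[0,1]$. Call the part of the graph from the supplies to the drains the *memory*. Consider paths in the memory that start at a given node and avoid write edges. Each crosses at most one chain, or the readout, where the transfer of every copy is at most its final value. Their total absolute weight is therefore at most some $Z=O(1)$ that does not depend on $\gamma$. Set

$$\gamma=16^{-14}(MZ)^{-2}.$$

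Paths in the memory from a given node that use $j$ write edges have total absolute weight at most $Z(\gamma MZ)^j$. Those that use at least one have total absolute weight at most

$$2\gamma MZ^2. \tag{4}$$

A general path has at most one segment among the $a$-nodes, one in the memory and one among the $b$-nodes. Partial products inside a cell are bounded by $2^{12}$. Hence *every transfer in every ideal state is $O(1)$*. All edge weights, rates and inverse rates are also $O(1)$.

**Scales.** Put $\alpha_j=\eta^{(12-j)/24}$ for $j=0,\dots,6$, so that $\alpha_0=\sqrt\eta=\alpha_6^2$. The proof uses finitely many $O(\cdot)$ estimates. Take $C$ large enough that each $O(\alpha_{j-1})$ among them is below $\alpha_j/2$. The same choice makes $O(\alpha_6)$ smaller than $\varepsilon$ and than the inverse polynomials that occur.

**Offsets.** Give each cell a level $\ell_c$, equal to $\alpha_1$ for $p$-cells, $\alpha_2$ for copies and $\alpha_3$ for $q$-cells. Give its $j$-th live edge a private tail node, and add the constant $16^j\ell_c$ to the signal there. Add $16^{k+1}\ell_c$ at the exit.

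Suppose all $|w_j|\le3$. By induction on $j$, the tail signal is

$$h_j=h\,w_1\cdots w_{j-1}+o_j,\qquad \tfrac12 16^j\ell_c\le o_j\le2\cdot16^j\ell_c. \tag{5}$$

The exit signal is $ch+\iota_c$, where $0\le\iota_c\le2\cdot16^{13}\ell_c$.

**Margins.** Multiply the rates of each cell by $1-\mu$, where $\mu=\alpha_4$ for sensors and $\mu=\alpha_5$ for fuses. In this *modified graph*, the update is

$$w_j\leftarrow w_j-(1-\mu)\lambda_j\,r\,\delta\,h_j\,w_{j+1}\cdots w_k. \tag{6}$$

A star denotes a quantity in the ideal run of the unmodified graph.

## A3. From the graph to a fully connected net

**The nominal net.** Every hidden layer has one *register* neuron for each node of the modified graph and of the gate circuit. It stores the node's current value plus a constant $K$. Choose $K=O(1)$ to exceed the magnitude of every ideal partial sum, and of every term in such a sum, by 2. The first layer loads the sources. Registers are copied from layer to layer, and the output layer reads the sink.

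Process the edges one at a time, each after all edges into its tail. Let $v$ be the signal at the tail.

- A *fixed edge* adds a multiple of $v$ to a register, in one layer.
- A *live edge* $w$ takes three layers. The first has a **tail neuron** with preactivation $v$. The second has a **head neuron** whose preactivation is $K$ plus $w$ times the output of the tail neuron. The third adds the head's output, minus $K$, to a register.
- An edge with *gate* $\phi$ uses a neuron with preactivation $v+K(2\phi-1)$. Its output minus $K\phi$ equals $\phi v$.

Evaluate the gate circuit after any side triples and before the gated edges. Write it with NANDs, so that each gate is the output of a NAND. The NAND of $\beta,\beta'$ is

$$1-\tfrac12\big[\max(0,4\beta+4\beta'-5)-\max(0,4\beta+4\beta'-7)\big],$$

which is *locally constant* near Boolean inputs. All unused entries of the dense matrices are zero.

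The *intended configuration* makes all registers, heads and tails active. It gives the remaining neurons the states determined by the ideal values in the gate circuit. So it is constant over time, except for one change in the one-switch case. All neurons other than tails have their intended states with margin at least $1/2$ whenever the live weights are within $\alpha_6$ of ideal, by the perturbation bound below.

We analyze the **clamped net**, in which each rectifier is replaced by the identity or by zero according to its intended state. If its preactivations have the intended strict signs in every round and on every input, then by induction its run coincides with that of the rectifier net.

**Rescaling.** Multiplying a neuron's incoming weights by $\sigma>0$ and dividing its outgoing weights by $\sigma$ preserves the function and the configuration, but changes the dynamics (Neyshabur et al., 2015). The nominal weight $w$ from $u$ to $v$ is stored as $(\sigma_v/\sigma_u)w$. Update (1) then acts on $w$ with rate $\eta(\sigma_u/\sigma_v)^2$ and with perturbation at most $\eta\sigma_u/\sigma_v$.

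Give tails the scale $\eta^{-1/4}$. Give the head of a live edge of rate $\lambda'=(1-\mu)\lambda$ the scale $\eta^{1/4}/\sqrt{\lambda'}$. Give everything else, including the constant input to the biases, scale 1. A tail and a head lie in consecutive layers only when they belong to the same live edge. Therefore:

- every live weight has its prescribed rate;
- every other weight or bias has rate $O(\alpha_0)$;
- every perturbation is $O(\alpha_0)$.

The rescaled net is $\mathbf W^{\rm init}$. Rounding it to within $\eta$ only doubles $\zeta^0$. Below we work in nominal coordinates, and call the weights that are not live *frozen*.

**The induction hypothesis.** Let $(\mathrm H_t)$ state that in rounds $1,\dots,t$ the live weights are within $\alpha_6$ of ideal and the frozen weights are within $\alpha_6$ of nominal.

**Lemma 1.** *Under $(\mathrm H_t)$, the frozen weights are within $O(\alpha_0)$ of nominal through round $t+1$. In rounds up to $t$, the preactivations, output and live updates of the clamped net are within $O(\alpha_0)$ of those obtained with the same live weights and nominal frozen weights. In particular, (6) holds up to $O(\alpha_0)$.*

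*Proof.* At nominal frozen weights and ideal live weights, the Jacobian between any two layers is $O(1)$. Indeed, an entry between graph registers sums the paths whose first and last edges are processed between those layers. Grouping by these two edges gives polynomially many multiples of transfers. A clamped NAND does not depend on its inputs. So a perturbation in the gate circuit does not propagate through further NANDs, and it enters the graph through gated edges with a factor $O(K)$.

Absorb the biases into a constant coordinate. Since activations are $O(1)$, all products of consecutive layer matrices have norm at most some $Z'=O(1)$. Suppose each of the $L$ matrices changes by at most $\xi\le1/(2LZ')$ in norm. Expanding a product shows that it changes by at most

$$Z'\big((1+Z'\xi)^L-1\big)\le2LZ'^2\xi .$$

With $\xi=O(\alpha_6)$, this shows that residuals and gradients are $O(1)$ under $(\mathrm H_t)$. So the frozen weights move by $O(\alpha_0)$ in total. Applying the bound again, at the actual live weights and with $\xi=O(\alpha_0)$, gives the rest. □

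## A4. Proof of Theorem 1

*Proof.* Clearly $(\mathrm H_1)$ holds. Assume $(\mathrm H_t)$. All estimates below hold for every input and in every round up to $t$. They are derived afresh from $(\mathrm H_t)$, so their constants do not grow with the induction.

The modified graph is the ideal graph with an extra signal $(c-c^*)h_c+\iota_c$ injected at each exit. Since $c-c^*=O(\alpha_6)$ and ideal transfers are $O(1)$, all forward and backward signals are within $O(\alpha_6)$ of ideal. Replacing $h_c$ by $h_c^*$ in the injections therefore costs $O(\alpha_0)$, and likewise for backward signals. Write $G(u,v)$ for the ideal transfer from $u$ to $v$. For nodes $v$ not interior to a cell,

$$h(v)=h^*(v)+\sum_c G(\text{exit of }c,v)\big[(c-c^*)h_c^*+\iota_c\big]+O(\alpha_0), \tag{7}$$

$$\delta(v)=\delta^*(v)+\sum_c G(v,\text{entry of }c)\,(c-c^*)\,\delta_c^*+O(\alpha_0). \tag{8}$$

The words intact, blown and half-blown refer to the ideal state.

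**Step 1: quiet cells.** A blown cell has $c-c^*=O(\alpha_6^3)$. A cell whose time is still in the future has $h^*=\delta^*=0$, so its updates are $O(\alpha_6^2)$. Hence its weights are $1+O(\alpha_0)$ up to the start of its own round. Blown cells, and cells whose round has not passed, thus have $c-c^*=O(\alpha_0)$.

**Step 2: backward signals.** In rounds up to $T$, a cell with $\delta^*\ne0$ is blown or is in its own round. By (8), all backward signals are then within $O(\alpha_0)$ of ideal.

Consider an intact triple $c_1,c_2,c_3$ whose time $\tau$ has passed. Call $c_1$ its *leader* and $c_2$ its *follower*. The backward signal at $D_\tau$ is $q_1\cdots q_{\tau-1}(1-q_\tau)=O(\alpha_0)$. So in all later rounds, including those after $T$,

$$\delta_{c_2}=c_3\delta_{c_3}+O(\alpha_0)=O(\alpha_6),\qquad \delta_{c_1}=c_2\delta_{c_2}+O(\alpha_0)=O(\alpha_0). \tag{9}$$

**Step 3: forward signals.** By Step 1 and Observation 2, the term $(c-c^*)h_c^*$ is $O(\alpha_0)$ unless $c$ is a leader or a half-blown sensor being read. We trace these two errors through $G$.

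Both enter a drain $D_\tau$ whose time has passed. Its two outgoing edges cancel beyond the blown cell $q_\tau$. In addition, a leader's error reaches its follower, which blocks it. A sensor's error reaches the intact copies of its NOT wire, which block it. So these errors reach only the entries of

- (E1) followers;
- (E2) blown $q$-cells;
- (E3) copies of a NOT wire of value 1, in their own round.

At all other entries, and at the sink, only the offsets $\iota_c$ remain in (7). There $h=h^*+O(\alpha_3)$, and in particular

$$F=F^*+O(\alpha_3). \tag{10}$$

**Step 4: weights.** After its own round, a cell's weights move by $O(\alpha_3)$ per round. There are four cases.

- For a blown cell, substitute (5) in (6). The term containing $h$ has at least two factors of size $O(\alpha_6)$, and the other term contains $o_j$.
- For a leader, or a half-blown sensor being read, $\delta=O(\alpha_0)$ by Step 2.
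- For a follower, both $h$ and $\delta$ are $O(\alpha_6)$.
- Any other cell has $h^*=0$, and so $h=O(\alpha_3)$ by Step 3.

In its own round, Steps 1–3 show that a cell's weights become

$$w_j=1-(1-\mu)\lambda_jI^*+O(\alpha_3), \tag{11}$$

except in case (E3). Sensors are never in that case, so they stay within $O(\alpha_4)$ of ideal. It follows that (11) holds in case (E3) with error $O(\alpha_4)$.

All live weights are therefore within $O(\alpha_5)$ of ideal in round $t+1$. With Lemma 1 this proves $(\mathrm H_{t+1})$, and so $(\mathrm H_N)$ holds. Equation (10) now gives (2) for the clamped net.

**Step 5: tail neurons stay active.** We prove two claims for every cell, by induction on the round.

*Claim 1: $-O(\alpha_0)\le w_1\cdots w_{j-1}\le2$.* In an unblown cell all weights lie in $(0,1+\alpha_6]$. The same holds in a blown cell before the three ideal zeros. By (11), the first of these three is set to $\alpha_4+O(\alpha_3)$ in a sensor, and to $\alpha_5+O(\alpha_4)$ in a fuse. Its later updates contain the other two as factors, and so are $O(\alpha_0)$. It therefore stays positive. A product containing two of the three is $O(\alpha_0)$.

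*Claim 2: $h\ge-2\ell_c$.* We use (7) and $h^*\ge0$.

For a $p$-cell, the only offsets upstream belong to $p$-cells and have nonnegative transfer. So $h\ge-O(\alpha_0)$.

A blown $q$-cell has $h^*\ge1$. At any other $q$-cell, offsets of $q$-cells contribute nonnegatively, and the remaining offsets contribute $O(\alpha_2)$.

A copy in case (E3) has $h^*=\gamma$, which exceeds its error. At any other copy, offsets of $p$-cells contribute $O(\alpha_1)$. Offsets of copies contribute nonnegatively along paths that avoid write edges, because such paths stay within a chain or the readout. By (4), the remaining paths contribute at most

$$M\cdot2\cdot16^{13}\alpha_2\cdot2\gamma MZ^2\le\alpha_2$$

in absolute value.

A follower also receives $c_1h^*_{c_1}$ from its leader, so it remains to show that $c_1\ge-O(\alpha_0)$. In the leader's own round, $r$, $\delta$ and its weights were positive. Its tail signals were positive by induction. So (6) increased none of its weights by more than $O(\alpha_0)$. By (9), they have moved by only $O(\alpha_0)$ since. Hence their product is at most $1+O(\alpha_0)$, as required.

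The two claims and (5) give

$$h_j\ge-4\ell_c-O(\alpha_0)+8\ell_c\ge3\alpha_1 .$$

By Lemma 1, every tail neuron has positive preactivation on every input. The other neurons keep their intended states because their margins are constant. So the clamped run is the true run.

The three statements about configurations follow from the description of the intended configuration. Finally, the nominal weights stay $O(1)$, so the stored weights are $O(\eta^{-1/4})\le1/\eta$. □

## A5. Proof of Theorem 2

*Proof.* Here $O(\cdot)$ hides a polynomial in $S,\kappa,1/\nu$. Write $\bar x=(1,x)$. Add live edges from the sources to $D_{T+1}$, with weight vector $\mathbf v$ initially zero and rate $\lambda=1/(d+1)$. Build the net as in section A3 and delete the rectifiers. Signs of preactivations are now irrelevant.

In rounds up to $T$, the backward signal at $D_{T+1}$ is $q_1\cdots q_T=O(\alpha_0)$ by Step 1. So $\mathbf v=O(\alpha_0)$, and Steps 1–4 apply with $N=T+1$. In round $T+1$, the cell weights are within $O(\alpha_5)$ of ideal and the frozen weights are within $O(\alpha_0)$ of nominal. Write $f_{\mathbf W}(x)=\omega\cdot\bar x$. Then $\omega^{T+1}$ is within $O(\alpha_3)$ of $H_\theta$.

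Let $\Omega$ be the convex set on which the cell weights are within $\alpha_6$ of their final ideal values, the frozen weights are within $\alpha_1$ of nominal, and $\|\mathbf v\|\le V$. The polynomial bound $V$ is chosen below.

For rounds after $T$, the gradient estimates in Steps 2–4 use only the distance to the ideal state. The additional signal $\mathbf v\cdot\bar x$ passes only through blown $q$-cells. Hence, throughout $\Omega$ and for every input, the derivative of $f$ is $O(\alpha_3)$ in a cell weight, $O(1)$ in a frozen weight, and $\bar x+O(\alpha_3)$ in $\mathbf v$.

A step with residual $r$ therefore moves cell weights by $O(\alpha_3|r|)$, frozen weights by $O(\alpha_0|r|)$, and $\mathbf v$ by at most $2|r|$. The coefficients of $f$ are determined by its values at $0$ and the unit vectors. So, for a step within $\Omega$,

$$\omega\leftarrow\omega+\lambda r\bar x+O(\alpha_3|r|). \tag{12}$$

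Let $\omega^\circ$ be the interpolant nearest to $\omega^{T+1}$. Let $e$ be the projection of $\omega-\omega^\circ$ on the span of the $\bar x^i$, so that $r=-\bar x\cdot e$.

First ignore the error term in (12), and consider a pass through the data from $e$, with residuals $r_1,\dots,r_n$. It decreases $\|e\|^2$ by at least $\lambda\sum_ir_i^2$. Since $\lambda|\bar x^i\cdot\bar x^j|\le1$, we have $|\bar x^i\cdot e|\le\sum_j|r_j|$ for every $i$. Thus $\nu^2\|e\|^2\le n^2\sum_ir_i^2$, and the pass contracts $\|e\|$ by the factor $1-\lambda\nu^2/(2n^2)$. The error term adds $O(\alpha_3)\|e\|$ per pass, so the true factor is at most $1-\lambda\nu^2/(4n^2)$.

While the iterates lie in $\Omega$, the sum of $|r_t|$ over rounds after $T$ is therefore bounded by a polynomial that does not depend on $V$. Choose $V$ to exceed twice this bound by 1. The bounds on the steps then place the next iterate in $\Omega$, so the iterates never leave it.

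The steps are summable, so $\mathbf W^t$ converges, and $e\to0$. By (12), the component of $\omega$ orthogonal to the data moves by $O(\alpha_3)$ in total. The limit is thus an interpolant within $O(\alpha_3)$ of $\omega^\circ$. Projection is nonexpansive, so $\omega^\circ$ is within $O(\alpha_3)$ of the interpolant nearest to $H_\theta$. □

## A6. Proofs of the results in Section 2.4

**Proof of Corollary 1.** SGD with polynomially many bits is computed by a polynomial-size circuit. So are the states of the neurons at initialization, as functions of $x$. Use these states as gates, and let $\theta$ list the binary digits of the positive and negative parts of the final weights. In an exploration-free run, the final net equals the resulting gated linear model.

Conversely, every gated linear model of size $S$ has gain at most $2^{\mathrm{poly}(S)}$. Apply Theorem 1 with $\varepsilon=2^{-d}$, $N=CS+1$ and $\eta=2^{-\mathrm{poly}(S)}$, and round the weights to multiples of $\eta$. □

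**Proof of Corollary 2.** If $\mathsf P\subseteq\mathsf L/\mathrm{poly}$, then circuit evaluation has polynomial-size branching programs. Every polynomial-size circuit in $(x,\theta)$ is then a polynomial-size gated linear model of gain 1, and Corollary 1 applies. □

**Proof of Observation 1.** Condition on the initialization. Let $\phi_{l,j}(x)$ be the state of neuron $j$ in layer $l$. Define $V_0=\mathrm{span}(1,x_1,\dots,x_d)$ and $V_l=\mathrm{span}(1)+\sum_j\phi_{l,j}V_{l-1}$. Every net with the initial configuration lies in $V_L$, and $\dim V_L\le(d+1)(m+1)^L$.

For a parity $y$, put $\chi=1-2y$. Since $1-2f\in V_L$,

$$\mathbb E_x(f-y)^2\ge\tfrac14\big(1-\|\mathrm{proj}_{V_L}\chi\|^2\big).$$

The $2^d$ functions $\chi$ form an orthonormal basis, so their squared projections sum to $\dim V_L$. Averaging over $\chi$ completes the proof. □
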